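# One Irrational Coefficient Breaks Negation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Geerts, Lanzinger, Pakhomenko and Van den Bussche showed that, in the message-passing language MPLang with rational coefficients, the step function and truncated ReLU are interchangeable. They also showed that a Liouville coefficient destroys closure under negation in the activation-free fragment, and asked about algebraic coefficients. We determine how far both results extend for continuous activations that are affine outside a bounded interval, such as ReLU. With these activations, MPLang is closed under negation on coloured graphs if and only if it cannot produce an irrational number. In particular, some two-layer ReLU network with weights in $\mathbb Z[\sqrt2]$ is negated by no such network, whatever its size and real weights, even with global readout. Moreover, some two-layer step network defines a query that is not even a Boolean combination of queries of such networks. Step and ReLU networks are therefore incomparable over every subfield of $\mathbb R$ other than $\mathbb Q$.

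## 1 Introduction

**Context.** A graph neural network (GNN) classifies a node by computing a real number and comparing it with a threshold. The resulting classifiers are commonly studied through modal logics with counting [3, 5, 8]. These logics are closed under negation, so an exact match requires the networks to be closed under negation too.

Barceló et al. [1] carry out this study in MPLang [7], a language built from linear combinations, sums over neighbours and activation functions. For rational coefficients, they show that the activation-free fragment A-MPLang is closed under negation, and that truncated ReLU and similar activations have the same power as the step function $\mathsf{bool}$. They later proved that ReLU defines Boolean queries beyond all eventually constant activations [2].

**Problems studied.** Weights are usually modelled as real numbers [8], so we ask what survives beyond $\mathbb Q$. By [1, Proposition 4.7], A-MPLang loses closure under negation when one coefficient is a specially constructed Liouville number. The case of algebraic coefficients is left open there. For ReLU, no such effect was expected. Both [1, Proposition 6.2] and the abstract of [2] state that ReLU subsumes $\mathsf{bool}$ for arbitrary real coefficients.

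**Our results.** Fix any irrational $\alpha\in(0,1)$, and call a node *heavy* if more than an $\alpha$-fraction of its neighbours are red. Let $\mathcal C$ be the class of continuous functions that are affine on each side of a bounded interval.

- *No activation function.* A-MPLang expresses "heavy" but not its negation (Proposition 3.1). This answers the question from [1].

- *Continuous activation functions.* Two layers of ReLU express "some neighbour is heavy". Our main result is that no network with activations in $\mathcal C$ expresses "no neighbour is heavy" (Theorem 4.1). Two layers of $\mathsf{bool}$ express "most neighbours are heavy", and this query is not a Boolean combination of queries of such networks (Theorem 4.2).

- *The exact boundary.* For activations in $\mathcal C$, closure under negation holds exactly when the coefficient field is $\mathbb Q$ and the activations map $\mathbb Q$ into $\mathbb Q$ (Theorem 5.1). The same condition delimits the equivalence theorem of [1] for continuous activations. It also follows that the containments quoted above fail over every field other than $\mathbb Q$. The inexpressibility results for $\mathsf{bool}$ in [1, 2] are unaffected.

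**Types of graphs and queries.** All lower bounds concern Boolean queries on undirected forests with two colours. Theorems 4.1 and 4.2 allow the competing network arbitrary real coefficients, linear layers and global readout.

**Our techniques.** Continuity alone is no obstacle on coloured graphs. With arbitrary continuous combination functions, GNNs express every query determined by a bounded number of rounds of colour refinement [9, Theorem 3.3]. The Liouville argument of [1] does not apply either. For $\alpha=\sqrt2-1$ the relevant gaps are only polynomially small, and message passing can multiply values by degrees.

We build forests on which this amplification is useless, so that the network behaves like a continuous procedure that takes boundedly many sums of real inputs. Brouwer's fixed-point theorem then shows that such a procedure loses track of one input on an open set.

**Organization of the paper.** Section 2 fixes notation and Section 3 treats A-MPLang. Section 4 contains the main lower bounds and Section 5 their consequences. Section 6 shows that the assumption on the tails of the activations is needed, and Section 7 concludes. The two main lemmas are proved in the appendix.

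## 2 Preliminaries

*Graphs.* Graphs are finite, simple and undirected, and every node is red or blue. We write $u\sim v$ for adjacency and $[k]$ for $\{1,\dots,k\}$.

*The language.* For a subfield $K\subseteq\mathbb R$ and a set $\Sigma$ of functions $\mathbb R\to\mathbb R$, the expressions of $\Sigma$-MPLang$[K]$ are
$$e::=1\mid \mathsf{red}\mid ae\mid e+e\mid \Diamond e\mid\sigma(e)\qquad(a\in K,\ \sigma\in\Sigma).$$
Here $\mathsf{red}$ is the indicator of the red nodes, $(\Diamond e)(v)=\sum_{u\sim v}e(u)$, and the other operations act pointwise. We put $\mathsf{blue}=1-\mathsf{red}$ and omit $K$ when $K=\mathbb R$. A-MPLang is the case $\Sigma=\emptyset$.

The language $\Sigma$-MPLang is equivalent to GNNs with activations in $\Sigma\cup\{\mathsf{id}\}$ [1, Proposition 3.1]. Its extension $\Sigma$-MPLang$^{\mathsf g}$ also has *global readouts* $\mathsf Ge$, whose value is the sum of $e$ over all nodes.

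*Boolean queries.* An expression $e$ *expresses* the query that holds at $v$ iff $e(v)>0$. Closure properties and comparisons of languages refer to these queries.

*Activation functions.* We use $\mathsf{ReLU}(x)=\max\{0,x\}$, $\mathsf{TrReLU}(x)=\mathsf{ReLU}(x)-\mathsf{ReLU}(x-1)$, and the indicator $\mathsf{bool}$ of the positive reals.

**Definition 2.1.** A function $\sigma$ is *eventually affine* if there are $T>0$ and affine functions $\sigma^-,\sigma^+$ with $\sigma=\sigma^-$ on $(-\infty,-T]$ and $\sigma=\sigma^+$ on $[T,\infty)$. It is *uneven eventually constant* if $\sigma^-$ and $\sigma^+$ are distinct constants. The class of continuous eventually affine functions is denoted by $\mathcal C$.

Thus $\mathcal C$ contains all continuous piecewise linear functions with finitely many pieces and all continuous eventually constant functions.

*Excess.* Throughout, $\alpha\in(0,1)$ is irrational. The *excess* of a node is its value under
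$$\eta:=\Diamond\mathsf{red}-\alpha\,\Diamond1 .$$
A node is *heavy* if its excess is positive. Only isolated nodes have excess zero.

## 3 A-MPLang: No Activation Function

The proof of [1, Proposition 4.7] works on stars, where long walks amplify small values. On deeper trees, long walks can be ruled out altogether.

**Proposition 3.1.** *For every irrational $\rho>0$, the negation of the query expressed by $\rho\,\Diamond\mathsf{red}-\Diamond\mathsf{blue}$ is not expressible in A-MPLang.*

*Proof.* Suppose that $e$ expresses the negation. By linearity [1, Theorem 4.2], we can write $e=\sum_{i=0}^n(a_i\Diamond^i\mathsf{red}+b_i\Diamond^i\mathsf{blue})$ with $(a_n,b_n)\ne(0,0)$.

Assume first that $n\ge2$, and pick a colour whose coefficient at index $n$ is non-zero. Take a path starting at $v$ and attach $t$ leaves of that colour to the node at distance $n-1$ from $v$. This adds $t$ to one of the walk counts in $e(v)$ and changes no other. For large $t$, the sign of $e(v)$ is therefore independent of the colour of the only neighbour of $v$. But that colour decides the query.

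Hence $n\le1$. At a blue node with $r$ red and $b$ blue neighbours, the value of $e$ has the form
$$c+ar+a'b=c+(a+a'\rho)r-a'\varepsilon,\qquad\text{where }\varepsilon=\rho r-b .$$
An isolated node shows that $c>0$. Since $\rho$ is irrational, there are sequences of pairs $(r,b)$ with $r\to\infty$ along which $\varepsilon$ tends to $0$ from above and from below, respectively. If $a+a'\rho\ge0$, then $e$ is eventually positive along both sequences. Otherwise it is eventually negative along both. The query distinguishes the two sequences, a contradiction. ∎

Taking $\rho=(1-\alpha)/\alpha$ shows that "not heavy" is not expressible in A-MPLang.

**Example 3.2.** One ReLU repairs this failure, since $\mathsf{ReLU}(1-\Diamond1)-\eta$ expresses "not heavy". The same trick negates the Liouville query of [1].

## 4 Continuous Activation Functions

One further aggregation produces a failure that cannot be repaired. Both $\Diamond\mathsf{ReLU}(\eta)$ and $\Diamond\mathsf{TrReLU}(\eta)$ express "some neighbour is heavy". We state the lower bound for a general inner function, as Section 5 needs this.

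**Theorem 4.1.** *Let $\theta\in\mathbb R$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous, zero on $(-\infty,\theta]$, and positive at points arbitrarily close to $\theta$. Then no expression of $\mathcal C$-MPLang$^{\mathsf g}$ expresses the query*
$$\sum_{u\sim v}\varphi(\eta(u))\le0,$$
*even on forests and at nodes $v$ of one fixed colour. In particular, "no neighbour is heavy" is not expressible.*

The second theorem does not depend on whether thresholds are strict. Its query is expressed by $2\Diamond\mathsf{bool}(\eta)-\Diamond1$.

**Theorem 4.2.** *The query "more than half of the neighbours are heavy" is not a Boolean combination of queries of $\mathcal C$-MPLang$^{\mathsf g}$, even on forests.*

The obvious test graphs do not suffice to prove these theorems.

**Example 4.3.** Let $\alpha=\sqrt2-1$. A node of degree $n\ge1$ with $r$ red neighbours satisfies
$$|\eta|=\frac{|(r+n)^2-2n^2|}{r+n+\sqrt2\,n}>\frac1{4n}.$$
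In a tree of height two, every walk of length three from the root ends at a child, and at least $\deg(u)$ such walks end at the child $u$. Hence $1-4\Diamond^3\mathsf{ReLU}(\eta)$ expresses "no neighbour is heavy" at the roots of all such trees.

### 4.1 Proof of Theorems 4.1 and 4.2

*Sum protocols.* We compare expressions with the following model of computation on real inputs.

**Definition 4.4.** An *$m$-round protocol* consists of continuous functions $f_k:\mathbb R\times\mathbb R^{k-1}\to\mathbb R$ for $k\in[m]$. Its *transcript* on $x\in\mathbb R^D$ is $Z(x)=(z_1,\dots,z_m)$, where
$$z_k=\sum_{j=1}^Df_k(x_j,z_1,\dots,z_{k-1}).$$

The map $Z$ is continuous, and we also use $Z$ to name the protocol.

*From expressions to protocols.* The first lemma says that an expression can be forced to treat the excesses of the neighbours as opaque real numbers.

**Lemma 4.5.** *Let $e_1,\dots,e_m$ be a list of expressions of $\mathcal C$-MPLang$^{\mathsf g}$ in which each is preceded by its subexpressions, and fix a colour. For all but finitely many $D$, there are an $m$-round protocol $Z$, continuous functions $h_1,\dots,h_m:\mathbb R^m\to\mathbb R$, and a dense set $S\subseteq\mathbb R^D$ with the following property. For each $x\in S$, some forest has a node $v$ of the fixed colour and of degree $D$ whose neighbours have excesses $x_1,\dots,x_D$, and*
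$$e_k(v)>0\iff h_k(Z(x))>0\qquad\text{for all }k\in[m].$$

The idea is to give the red and blue nodes that supply the excesses identical neighbourhoods, up to the depth that the expressions inspect. Their values then differ by a bounded amount, so a colour cannot be amplified. We also give the neighbours of $v$ huge and almost equal degrees. Any quantity that depends on these degrees then falls into the same affine tail at every neighbour. The proof is in Appendix A.1.

*Protocols lose track of an input.* Call a box $\Omega=I_1\times\dots\times I_D$ of compact intervals of positive length *admissible* if the intervals have a common point and $I_j\cup I_{j+1}$ is the same interval for all $j<D$.

**Lemma 4.6.** *For every $m$ there is a $D_0$ such that the following holds for every $m$-round protocol $Z$ and every admissible box $\Omega$ of dimension $D\ge D_0$. There is a non-empty, relatively open set $O\subseteq Z(\Omega)$ such that, for all $z\in O$ and $y\in I_1$, some $x\in\Omega$ satisfies $x_1=y$ and $Z(x)=z$.*

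The proof, in Appendix A.2, reserves blocks of inputs that exactly cancel any change in the first input. Openness is essential because Lemma 4.5 controls only a dense set of inputs.

*The lower bounds.* Note that every non-empty, relatively open subset of $\Omega$ contains a point of $S$ in the interior of $\Omega$.

*Proof of Theorem 4.1.* Suppose that $e=e_m$ expresses the query. Apply Lemma 4.5 to its subexpressions, with some $D\ge D_0$, and put $h=h_m$. For $x\in S$ we have $h(Z(x))>0$ iff $\sum_j\varphi(x_j)\le0$.

The set $W=\{x:\sum_j\varphi(x_j)>0\}$ is open. By density and continuity, $h\circ Z\le0$ on the closure of $W$. Let $\Omega=[\theta-1,\theta]^D$. By the assumptions on $\varphi$, that closure contains every $x\in\Omega$ with $x_1=\theta$. Hence $h\le0$ on the set $O$ from Lemma 4.6.

However, $\Omega\cap Z^{-1}(O)$ is non-empty and relatively open, so it contains some $x\in S$. There $\sum_j\varphi(x_j)=0$, and thus $h(Z(x))>0$. This is a contradiction. ∎

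*Proof of Theorem 4.2.* Take finitely many expressions and apply Lemma 4.5 to their subexpressions, with some $D=2n+1\ge D_0$. Let $O$ be given by Lemma 4.6 for the admissible box
$$\Omega=[-1,1]\times\bigl([-1,0]\times[0,1]\bigr)^n .$$
For $k=1,\dots,m$ in turn, replace $O$ by $O\cap\{h_k>0\}$ if this set is non-empty. Afterwards, each condition $h_k>0$ has a constant truth value on $O$.

The relatively open set $\Omega\cap Z^{-1}(O)$ contains points with $x_1=1$ and points with $x_1=-1$. It therefore contains points $x,x'\in S$, interior to $\Omega$, with $x_1>0>x'_1$. The corresponding nodes have $n+1$ and $n$ heavy neighbours out of $2n+1$. Yet they agree on the queries of all the given expressions. ∎

### 4.2 Comparison with earlier lower bounds

Soeteman et al. [9] show that identifier-invariant GNNs with max aggregation and continuous combination functions are not closed under complement. Their networks read real node identifiers, whereas our inputs are discrete.

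Wagstaff et al. [10] and Corso et al. [6] bound the number of continuous aggregates needed to represent multisets of reals. Lemma 4.6 is in that spirit, but it handles adaptive rounds and gives an open set of failures.

Evaluating expressions as polynomials on graphs with few node types follows [1, 2]. The arguments there rely on the activations being bounded, while ours must handle ReLU.

## 5 The Role of Rational Numbers

Call the pair $(K,\Sigma)$ *rational* if $K=\mathbb Q$ and $\sigma(\mathbb Q)\subseteq\mathbb Q$ for every $\sigma\in\Sigma$.

**Theorem 5.1.** *Let $K$ be a subfield of $\mathbb R$ and let $\Sigma\subseteq\mathcal C$. Then $\Sigma$-MPLang$[K]$ is closed under negation if and only if $(K,\Sigma)$ is rational.*

*Proof.* Suppose that the pair is rational. We follow [1, Proposition 4.5]. By induction, every expression $e$ takes its values in $\frac1d\mathbb Z$ for some integer $d\ge1$. For the activation step, the maps $\sigma^\pm$ have rational coefficients, and only finitely many points of $\frac1d\mathbb Z$ lie between the two tails. Hence $\frac1{2d}-e$ expresses the negation.

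Suppose now that the pair is not rational. Then some expression $a\cdot1$ or $\sigma(q\cdot1)$ has a constant irrational value. Subtracting an integer gives a constant $\alpha\in(0,1)$, so $\eta=\Diamond(\mathsf{red}-\alpha)$ belongs to the language. If every $\sigma\in\Sigma$ is affine, then the language is contained in A-MPLang and Proposition 3.1 applies.

Otherwise, take a non-affine $\sigma\in\Sigma$. Let $\theta$ be the largest number such that $\sigma=\sigma^-$ on $(-\infty,\theta]$, and put
$$\varphi(x)=\sigma(x)-2\sigma(x-1)+\sigma(x-2).$$
For $x\le\theta+1$ we have $\varphi(x)=\sigma(x)-\sigma^-(x)$. So $\varphi$ vanishes on $(-\infty,\theta]$ and is non-zero at points arbitrarily close to $\theta$. After replacing $\varphi$ by $-\varphi$ if necessary, Theorem 4.1 shows that $\Diamond\varphi(\eta)$ has no negation. ∎

This gives the exact scope of [1, Theorem 5.5] for continuous activations.

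**Corollary 5.2.** *Let $\Sigma$ be a non-empty set of continuous uneven eventually constant functions. Then $\Sigma$-MPLang$[K]$ and $\mathsf{bool}$-MPLang$[K]$ express the same queries if and only if $(K,\Sigma)$ is rational.*

*Proof.* The expression $1-\mathsf{bool}(e)$ negates $e$, so necessity follows from Theorem 5.1. Sufficiency is the argument of [1]. If $e$ takes values in $\frac1d\mathbb Z$ and $T$ is a large integer, then
$$\sigma(e)=\sigma(-T)+\sum_{i=-dT}^{dT-1}\Bigl(\sigma\bigl(\tfrac{i+1}d\bigr)-\sigma\bigl(\tfrac id\bigr)\Bigr)\mathsf{bool}\bigl(e-\tfrac id\bigr),\qquad
\mathsf{bool}(e)=\frac{\sigma(2dTe-T)-\sigma(-T)}{\sigma(T)-\sigma(-T)}.$$
All coefficients here are rational. ∎

The condition $\sigma(\mathbb Q)\subseteq\mathbb Q$ is implicit in the proof in [1] but absent from the statement. It cannot be dropped. For $\sigma(x)=\min\{\mathsf{ReLU}(x),\sqrt2\}$, the equivalence fails even with rational coefficients.

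**Corollary 5.3.** *If $K=\mathbb Q$, then $\mathsf{bool}$-MPLang$[K]$ is strictly contained in $\mathsf{ReLU}$-MPLang$[K]$. For every other $K$, the two languages are incomparable.*

*Proof.* By [2, Theorem 3.2], the query of $\Diamond\mathsf{ReLU}(2\Diamond\mathsf{red}-\Diamond1+1)-\Diamond1+4$ is not expressible with eventually constant activations and real coefficients. Containment for $K=\mathbb Q$ follows from Corollary 5.2 with $\Sigma=\{\mathsf{TrReLU}\}$. For other fields, apply Theorem 4.2 with an irrational $\alpha\in K$. ∎

Some authors let each network choose between a strict and a non-strict threshold [8]. This makes negation trivial, but conjunction is then lost.

**Corollary 5.4.** *Let $K\ne\mathbb Q$. The queries of the form $e>0$ or $e\ge0$, with $e$ in $\mathsf{ReLU}$-MPLang$[K]$, are not closed under conjunction.*

*Proof.* Take an irrational $\alpha\in K\cap(0,1)$ and let $e=\Diamond\mathsf{ReLU}(\eta)$. Consider the conjunction of $-\min\{\mathsf{red},e\}\ge0$ and $\mathsf{red}+e>0$, where $\min\{x,y\}=x-\mathsf{ReLU}(x-y)$. It says "no neighbour is heavy" at red nodes and the opposite at blue nodes. If it had the form $f>0$, then $f$ would contradict Theorem 4.1 at red nodes. If it had the form $f\ge0$, then $-f$ would do so at blue nodes. ∎

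## 6 Beyond Eventually Affine Activation Functions

Theorem 4.1 needs continuous activations, as $\mathsf{bool}$ shows. It also needs tails that are exactly affine. The sigmoid $\mathsf{sig}(x)=1/(1+\exp(-x))$ approaches constants exponentially fast, and a single use of it restores negation for algebraic weights.

**Proposition 6.1.** *Let $e$ be a $\mathsf{ReLU}$-MPLang expression with algebraic coefficients and at most $k$ nested occurrences of $\Diamond$. Put $W=\sum_{i=0}^k\Diamond^i1$. For every large enough $M$, the expression $\mathsf{sig}(-MW)-e$ expresses the negation of $e$.*

*Proof.* We use the standard norm argument behind Liouville's inequality. Let the coefficients generate a number field $K$ of degree $d$. ReLU returns either its argument or zero. By induction on $e$, there are therefore integers $q,C\ge1$ such that, on every graph, $qe(v)$ is an algebraic integer of $K$ and all conjugates of $e(v)$ have modulus at most $CW(v)$.

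If $e(v)\ne0$, then the norm of $qe(v)$ is a non-zero integer, so $|e(v)|\ge q^{-d}(CW(v))^{1-d}$. Since $W\ge1$, for large $M$ this bound always exceeds the positive number $\mathsf{sig}(-MW(v))$. ∎

## 7 Conclusion and Open Problems

The table summarizes how the coefficient field affects the picture in [1, 2].

| | $K=\mathbb Q$ | every other $K$ |
|---|---|---|
| A-MPLang closed under negation | yes [1] | no (Proposition 3.1) |
| ReLU- or TrReLU-MPLang closed under negation | yes | no (Theorem 5.1) |
| TrReLU equivalent to $\mathsf{bool}$ | yes [1] | no (Corollary 5.2) |
| $\mathsf{bool}$ compared with ReLU | strictly weaker [1, 2] | incomparable (Corollary 5.3) |

In particular, no logic closed under the Boolean connectives captures the threshold classifiers of sum-aggregation ReLU networks with real, or even algebraic, weights.

Two questions remain open. If $\mathsf{bool}$ is added to ReLU, does each further level of nested steps increase expressive power over $\mathbb Q(\sqrt2)$? And does Theorem 4.2 survive the addition of the sigmoid, although Theorem 4.1 does not?

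## References

[1] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. *Proc. ACM Manag. Data* 4(2), 2026. arXiv:2512.19332.

[2] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.

[3] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR 2020.

[4] T. Banakh, E. Jabłońska, W. Jabłoński. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.* 54, 2019.

[5] M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP 2024.

[6] G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković. Principal neighbourhood aggregation for graph nets. NeurIPS 2020.

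[7] F. Geerts, J. Steegmans, J. Van den Bussche. On the expressive power of message-passing neural networks as global feature map transformers. FoIKS 2022.

[8] A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

[9] A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

[10] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML 2019.

## A Deferred Proofs for Section 4

### A.1 Proof of Lemma 4.5

Fix a $T$ as in Definition 2.1 that works for all activations in the list. Let $\chi=1$ if the fixed colour is red, and $\chi=0$ otherwise.

*The forest.* A *star* of size $D$ is a list of integer pairs $0<r_j<n_j$ for $j\in[D]$. Its *excess vector* $x$ is given by
$$x_j=r_j+\chi-\alpha(n_j+1).$$
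Take a finite family of stars and an integer $X\ge2$. Each star contributes one *centre* type and $D$ *satellite* types of nodes. There are also two *reservoir* types $\mathsf R$ and $\mathsf B$, shared by all stars. Centres have the fixed colour, $\mathsf R$ is red, and the other types are blue. We prescribe the following neighbourhoods.

- A centre has one neighbour of each satellite type of its star.
- The $j$-th satellite of a star has one neighbour of that star's centre type, $r_j$ neighbours of type $\mathsf R$, and $n_j-r_j$ of type $\mathsf B$.
- A reservoir node has $X$ neighbours of each satellite type of each star.

One type requires another exactly when the converse holds. So, for each star, we can grow a tree from a root of its centre type by giving every node of depth less than $m+2$ the children that complete its prescribed neighbourhood. The neighbours of the root then have excesses $x_1,\dots,x_D$. Our forest consists of $X$ copies of each of these trees. It has three properties.

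**(F1)** *The value of $e_k$ at a node of depth at most $m+3-k$ depends only on its type.*

This follows by induction on $k$. Every type occurs at depth at most two. We may therefore speak of the value of $e_k$ at a type, and evaluate $\Diamond$ using the prescribed neighbourhoods.

**(F2)** *For large $X$, these values are polynomials in $X$. The sum $g_k$ of $e_k$ over the forest is a polynomial with constant term zero.*

Group the nodes by the sequence of types on their path from the root. The finitely many groups do not depend on $X$. Neighbour counts between groups are polynomials in $X$, and group sizes are polynomials divisible by $X$. By induction, each expression is constant on each group, with a value that is eventually a polynomial in $X$. In the activation step, a non-constant polynomial eventually stays in one affine tail.

**(F3)** *The polynomials $e_k(\mathsf R)$ and $e_k(\mathsf B)$ differ by a constant. Their constant terms lie in a finite set that does not depend on the stars.*

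We use induction again. An expression $\Diamond e_i$ or $\mathsf Ge_i$ has the same value at both reservoir types, and this value has constant term zero. For $\sigma(e_i)$, either both arguments are constant and we apply $\sigma$, or both have the same non-constant leading term and we apply the same map $\sigma^\pm$. In either case a constant term $c$ becomes $\sigma(c)$, $\sigma^-(c)$ or $\sigma^+(c)$. The other cases are immediate.

Define $\delta\in\mathbb R^m$ and $w\in\mathbb R[X]^m$ by
$$\delta_k=e_k(\mathsf R)-e_k(\mathsf B),\qquad w_k=e_k(\mathsf B)+\alpha\delta_k .$$
By (F3), both $\delta$ and the constant term $w(0)$ range over finite sets independent of the stars. The reservoir neighbours of the $j$-th satellite contribute
$$r_je_k(\mathsf R)+(n_j-r_j)e_k(\mathsf B)=n_jw_k+(x_j+\alpha-\chi)\delta_k\tag{1}$$
to $\Diamond e_k$.

*Large and small parts.* There are two *roles*, centre and satellite. A *guess* consists of a possible value of $\delta$ and a *mode* in $\{-,0,+\}$ for each $e_k$ in each role. There are finitely many guesses, and they do not depend on the stars.

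Given a guess, we assign to each $e_k$ in each role a *small part*, which is a function of $x$, and a *triple* $(a,b,c)$. Here $a\in\mathbb R^m$ and $b,c\in\mathbb R[Y]^m$, with $a=0$ in the centre role. The triple describes the *large part*
$$\ell_j=n_j\,a\cdot w+(n_1+\dots+n_D)\,b(D)\cdot w+c(D)\cdot g.\tag{2}$$
Writing $\mathbf 1_i$ for the $i$-th unit vector, the rules are as follows.

- The expressions $1$ and $\mathsf{red}$ have triple zero, and their value is their small part.
- Sums and scalar multiples act linearly on triples and small parts.
- The expression $\mathsf Ge_i$ has triple $(0,0,\mathbf 1_i)$ and small part zero.
- At the centre, $\Diamond e_i$ has triple $(0,a+Yb,Yc)$, where $(a,b,c)$ is the satellite triple of $e_i$. Its small part is the sum of the small parts of $e_i$ over the satellites.
- At satellite $j$, $\Diamond e_i$ has triple $(\mathbf 1_i,b,c)$, where $(0,b,c)$ is the centre triple of $e_i$. Its small part is that of $e_i$ at the centre plus $(x_j+\alpha-\chi)\delta_i$.
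- For $\sigma(e_i)$, consult the mode of $e_i$ in the same role. In mode $0$, take the zero triple and apply $\sigma$ to the small part. In mode $\pm$, multiply the triple by the slope of $\sigma^\pm$ and apply $\sigma^\pm$ to the small part.

Only finitely many triples occur over all guesses, say $t$ of them. In each, $b$ and $c$ have degree less than $m$.

Let $z_k$ be the sum of the small parts of $e_k$ over the satellites. By the rules, the small part of $e_k$ at satellite $j$ is a continuous function $f_k(x_j,z_1,\dots,z_{k-1})$. The small part at the centre is a continuous function of $z_1,\dots,z_{k-1}$. Thus every guess defines a protocol. Let $h_k$ be the small part of $e_k$ at the centre if its mode there is $0$, and the constant $\pm1$ if its mode is $\pm$.

*Choosing the stars.* Suppose that the lemma fails for every $D$ in a finite set $\mathcal D$ with $|\mathcal D|>2mt$. For each $D\in\mathcal D$ and each guess $\pi$, there is then a non-empty bounded open box $U_{D,\pi}\subseteq\mathbb R^D$ in which no point has the property in the lemma for the protocol and functions of $\pi$. Let $M$ bound the absolute values of all small parts, for all guesses, on all these boxes.

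The multiples of $\alpha$ are dense modulo one. Hence there is an $H$ such that any $H+1$ consecutive multiples meet, modulo one, every open interval as long as the shortest side of these boxes. For every large integer $N$, and for each pair $(D,\pi)$, we can therefore choose a star of size $D$ with
$$x\in U_{D,\pi},\qquad ND^m\le n_j\le ND^m+H\quad(j\in[D]).$$
The inequalities $0<r_j<n_j$ hold because $r_j=\alpha n_j+O(1)$. We build the forest from all these stars together.

**Claim.** *If $N$ is large enough, then some $D\in\mathcal D$ has the following property for all large $X$. For each triple, the values (2), taken over all stars of size $D$ and all $j$, are all zero, all above $T+M$, or all below $-(T+M)$.*

*Proof of the claim.* Write $\|Q\|$ for the largest absolute value of a coefficient of a real polynomial $Q$. By Lagrange interpolation, there is a $\kappa>0$, depending only on $m$ and $\mathcal D$, such that every $Q$ of degree at most $2m$ satisfies
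$$|Q(D)|\ge\kappa\|Q\|\tag{3}$$
for all but at most $2m$ elements $D\in\mathcal D$.

Fix a triple. If $a\cdot w$, $b(Y)\cdot w$ and $c(Y)\cdot g$ all vanish in $\mathbb R[X,Y]$, then all values (2) are zero. Otherwise, let $d$ be their largest degree in $X$, and let $A$, $B(Y)$ and $C(Y)$ be their coefficients of $X^d$. Put
$$Q(Y)=C(Y)+NA\,Y^m+N\,Y^{m+1}B(Y).$$
The three summands involve disjoint powers of $Y$. Thus $Q$ is non-zero, it has degree at most $2m$, and $|A|,\|B\|\le\|Q\|/N$.

For a star of size $D$, the polynomial $\ell_j$ has degree at most $d$ in $X$. Its coefficient of $X^d$ is
$$n_jA+(n_1+\dots+n_D)B(D)+C(D),$$
which differs from $Q(D)$ by at most $H(1+mD^m)\|Q\|/N$. Take $N$ so large that $H(1+mD^m)/N\le\kappa/2$ for all $D\in\mathcal D$. Whenever (3) holds, this coefficient has the sign of $Q(D)$ and absolute value at least $\kappa\|Q\|/2$.

If $d\ge1$, all the $\ell_j$ therefore tend to the same infinity as $X\to\infty$. If $d=0$, then $C=0$ by (F2). In that case $A=a\cdot w(0)$ and $B=b\cdot w(0)$ come from a finite set independent of the stars, and they are not both zero. Hence $\|Q\|\ge\varepsilon N$ for some $\varepsilon>0$ that depends only on the list of expressions and $\alpha$. It suffices to require $\kappa\varepsilon N/2>T+M$.

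Both requirements on $N$ can be imposed before the stars are chosen. Each triple excludes at most $2m$ sizes, so some $D\in\mathcal D$ remains. ∎

*One guess is correct for all stars of size $D$.* Fix $N$, $D$ and a large $X$ as in the claim. We form a guess $\pi$ from the true vector $\delta$, choosing the modes in the order $k=1,\dots,m$. The triple of $e_k$ in a role depends only on earlier modes. We take as its mode the common sign of its large parts, which the claim provides.

By induction on $k$, the value of $e_k$ at the centre and satellites of every star of size $D$ is its large part plus its small part. For $\Diamond$, this follows from (F1) and (1). For $\sigma(e_i)$ in mode $0$, the argument equals its small part. In mode $\pm$, the argument lies beyond $\pm T$, where $\sigma=\sigma^\pm$. The other cases are immediate.

At the root $v$ belonging to any star of size $D$, we conclude that $e_k(v)>0$ iff $h_k(Z(x))>0$ for all $k$. This includes the star with $x\in U_{D,\pi}$, which contradicts the choice of that box. So the lemma fails for at most $2mt$ values of $D$. ∎

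### A.2 Proof of Lemma 4.6

Let $I$ be the union of the sides of $\Omega$. After a translation, we may assume that every side contains $0$.

For a continuous curve $\gamma:I\to\mathbb R^k$, let $V$ be the span of the vectors $\gamma(y)-\gamma(0)$. Points $p_1,\dots,p_d\in I$ form a *frame* for $\gamma$ if the vectors $v_i=\gamma(p_i)-\gamma(0)$ are a basis of $V$ and $\|\gamma(y)-\gamma(0)\|\le2$ for all $y\in I$. In this subsection, $\|\cdot\|$ is the maximum norm in that basis.

A frame always exists. As in Auerbach's lemma, choose the $p_i$ to maximize $|\det(v_1,\dots,v_d)|$. Cramer's rule then gives the bound with $1$ in place of $2$.

We need a quantitative form of the known fact that sums of non-flat continua have interior points [4].

**Lemma A.1.** *Let $p_1,\dots,p_d$ be a frame for $\gamma$, let $L$ be a positive integer, and let $u\in V$ satisfy $\|u\|\le L-3d$. Then there are points $y_{il}$ between $0$ and $p_i$, for $i\in[d]$ and $l\in[2L]$, such that*
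$$\sum_{i,l}\gamma(y_{il})=u+\sum_iL\bigl(\gamma(p_i)+\gamma(0)\bigr).$$

*Proof.* We may assume that $\gamma(0)=0$, and we identify $V$ with $\mathbb R^d$ through the basis $v_1,\dots,v_d$. The map
$$\Gamma_i(s)=\lfloor s\rfloor v_i+\gamma\bigl((s-\lfloor s\rfloor)p_i\bigr)$$
is continuous on $\mathbb R$ and satisfies $\|\Gamma_i(s)-sv_i\|\le3$. So $\Gamma(s)=\sum_i\Gamma_i(s_i)$ satisfies $\|\Gamma(s)-s\|\le3d$ for all $s\in\mathbb R^d$.

Let $q=u+L\sum_iv_i$. The map $s\mapsto q+s-\Gamma(s)$ sends the cube of radius $3d$ around $q$ into itself. By Brouwer's theorem it has a fixed point $s$. Then $\Gamma(s)=q$ and $0\le s_i\le2L$. Finally, each $\Gamma_i(s_i)$ is a sum of $2L$ values of $\gamma$: there are $\lfloor s_i\rfloor$ values at $p_i$, at most one at an intermediate point, and the rest at $0$. ∎

*Proof of Lemma 4.6.* Define
$$t_m=1,\qquad L_k=4t_k+3k+1,\qquad t_{k-1}=t_k+4kL_k,\qquad D_0=t_0 .$$
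Let $Z_k$ denote the first $k$ entries of the transcript. We prove the following statement by induction on $k$.

> There is a non-empty, relatively open $O_k\subseteq Z_k(\Omega)$ such that, for every $\omega\in O_k$, every element of $I_1\times\dots\times I_{t_k}$ extends to some $x\in\Omega$ with $Z_k(x)=\omega$.

The case $k=0$ is trivial, and the case $k=m$ is the lemma. Let $k\ge1$ and write $L=L_k$. For $z\in\mathbb R^{k-1}$, consider the curve
$$\gamma_z(y)=\bigl(f_1(y),\,f_2(y,z_1),\,\dots,\,f_k(y,z_1,\dots,z_{k-1})\bigr),$$
and let $V_z$ be the associated span. Comparing entries from left to right shows that, for $\omega=(z,\zeta)\in\mathbb R^k$,
$$Z_k(x)=\omega\iff\sum_{j=1}^D\gamma_z(x_j)=\omega.\tag{4}$$

*A stable frame.* Choose $z^*\in O_{k-1}$ so that $d=\dim V_{z^*}$ is as large as possible. Choose a frame $p_1,\dots,p_d$ for $\gamma_{z^*}$ with bound $1$.

For $z\in O_{k-1}$ near $z^*$, the vectors $\gamma_z(p_i)-\gamma_z(0)$ remain independent. By the maximality of $d$, they are a basis of $V_z$. If $P_z$ is the matrix with these columns, then $u\in V_z$ has coordinates $(P_z^\top P_z)^{-1}P_z^\top u$, which depend continuously on $(z,u)$. Since $I$ is compact, the same points form a frame for $\gamma_z$ whenever $z\in O_{k-1}$ is close enough to $z^*$.

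*Reserved inputs.* Split the positions $t_k+1,\dots,t_{k-1}$ into $2kL$ consecutive pairs. By admissibility, for each $i$ every pair has a position whose interval contains $p_i$, and hence the segment from $0$ to $p_i$. As $d\le k$, we can reserve $2L$ such positions for each $i$, all distinct.

By the induction hypothesis, there is an $x^*\in\Omega$ with $Z_{k-1}(x^*)=z^*$ that, for each $i$, has value $p_i$ at $L$ of the positions reserved for $i$ and value $0$ at the other $L$.

*The open set.* Let $O_k$ consist of the points of $Z_k(\Omega)$ at distance less than $\varepsilon$ from $Z_k(x^*)$. If $\varepsilon$ is small enough, every $\omega=(z,\zeta)\in O_k$ has two properties.

1. We have $z\in O_{k-1}$, and $p_1,\dots,p_d$ is a frame for $\gamma_z$.
2. The vector $\omega-\sum_j\gamma_z(x^*_j)$ lies in $V_z$ and has norm at most $1$.

The first holds because $O_{k-1}$ is relatively open. For the second, (4) shows that $\omega$ is itself a sum of $D$ values of $\gamma_z$, so the difference lies in $V_z$. It tends to zero as $\omega\to Z_k(x^*)$.

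*Cancelling a change.* Take $\omega=(z,\zeta)\in O_k$ and prescribe the first $t_k$ inputs. Overwrite these entries of $x^*$ to obtain $x'$. Each overwritten entry changes the sum of the values of $\gamma_z$ by a vector of $V_z$ of norm at most $4$. Hence
$$u=\omega-\sum_j\gamma_z(x'_j)\in V_z,\qquad\|u\|\le1+4t_k\le L-3d .$$
By Lemma A.1, we can move the reserved entries within their intervals so that the sum increases by exactly $u$. The resulting $x\in\Omega$ has the prescribed entries, and $Z_k(x)=\omega$ by (4). ∎
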